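# HOW MANY ENVIRONMENTS CAN HIDE FROM A CYCLIC INVARIANCE TEST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The model-agnostic invariant causal prediction (MAICP) test places environments on a cycle and lets each one score the predictors of its two successors. Its power rests on an assumed separation condition for the chosen order. We ask when any order satisfies this condition. For squared error and a linear, possibly misspecified, working class that detects all $p$ directions in which the mechanism varies, the largest number of environments that can defeat every order is exactly $p(p+3)/2$ for each $p\ge2$. Equivalently, this is the largest number of points in $\mathbb R^p$ such that each is the center of an ellipsoid through all the others. Quadratic Fekete points on the sphere attain it. For $K$ environments well above the threshold, a random order fails with worst-case probability $\exp\{-\Theta(K/p^2)\}$. The quadratic threshold is caused by covariate shift. For a well-specified class, it is $p+1$ without shift, of order $p+\epsilon p^{3/2}$ for density ratios at most $1+\epsilon$ with $\epsilon\le p^{-1/3}/100$, and asymptotic to $p^2/2$ once ratios of 17 are allowed. For logistic regression with two covariates, no threshold exists.

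## 1 INTRODUCTION

Invariant causal prediction selects features by testing whether the conditional law of a response is stable across environments (Peters et al., 2016). The MAICP test (Anonymous, 2027) does this through predictive scores. It reweights two source environments to the covariate law of a reference, fits a predictor on each, and compares the two predictors at the reference.

With two environments, the reference is one of the sources. With $K\ge3$, the environments are ordered cyclically and each reference compares two *other* environments. Such a comparison is silent when the sources are equally wrong. Anonymous (2027) excludes complete silence by assumption, in Condition (C6), and notes that the condition can depend on the order. We are led to the following question: *if the two-environment test distinguishes every pair of different mechanisms, how many environments can still hide from every cyclic order?*

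With a common covariate law, the mechanisms would have to form a regular simplex. Density adjustment, however, gives each reference its own metric on the space of mechanisms. The question therefore concerns equilateral sets in which every point measures distance differently.

### 1.1 Our Contributions

Let $p$ be the number of directions in which the regression function varies, and put

$$N=p(p+3)/2. \tag{1}$$

We obtain three main results.

**An exact threshold.** With more than $N$ environments, some order detects any change of regression function. No general-position assumption is needed. For every $p\ge2$, there are $N$ environments that defeat all orders (Theorem 3.1).

**Separation by randomization.** Above the threshold, we bound the failure probability of a random order and its expected signal. The exponent of the failure probability is optimal up to a constant (Theorem 3.3). With enough environments, the population part of (C6) can thus be secured by design.

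**The role of overlap.** We determine the order of the threshold when the density ratios are close to one. It stays linear in $p$ exactly when they are $1+O(p^{-1/2})$ (Theorem 3.5).

### 1.2 Related Work

**Invariant prediction.** The closest work is Anonymous (2027), which defines the contrasts and proves recovery under (C6). It does not determine when that condition can be met. Environment counts linear in the dimension are known for invariant risk minimization (Arjovsky et al., 2019; Rosenfeld et al., 2021) and risk extrapolation (Krueger et al., 2021). Those results concern other criteria and assume general position or particular interventions.

**Few-distance sets.** The number $N$ also bounds spherical two-distance sets (Delsarte et al., 1977), even when the two distances depend on the base point (Nozaki & Shinohara, 2010). Equality there requires a tight spherical design, which forces $p=2$ or $p+3$ to be an odd square. Our upper bound uses the same polynomial method, with the device of adjoining a polynomial due to Blokhuis (1984). The main new point is that our bound is attained in every dimension.

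**Ellipsoid fitting and interpolation.** One centered ellipsoid can be fitted to about $p^2/4$ Gaussian points (Misiakiewicz & Wen, 2026; de la Cerda et al., 2026; Koehler & Sohn, 2026). We need one ellipsoid per point and seek the exact extremal number. Our construction starts from the classical fact that Lagrange polynomials at Fekete points are bounded by one (see Sloan & Womersley, 2004). That fact yields only semidefinite quadratic forms, which would not give overlapping environments. We prove that the forms are always definite.

## 2 PRELIMINARIES

Fix a candidate subset $\mathcal S$ and write $X$ for $\boldsymbol X_{\mathcal S}$. Environment $i\in\{1,\dots,K\}$, with $K\ge3$, has covariate law $P^i_X$ and regression function $m_i(x)=\mathbb E_i[Y\mid X=x]$. The covariate laws are mutually absolutely continuous. The working class $\mathcal F$ is a finite-dimensional linear space, and the score is $\mathbb V_i(f)=-\mathbb E_i(Y-f(X))^2$. All functions below, and $Y$, have finite second moments under the original and density-adjusted laws.

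Let $f_i^j$ maximize the score of source $j$ after reweighting by $dP_X^i/dP_X^j$. The MAICP contrast is

$$\psi_i^{j,l}=\tfrac12\{\mathbb V_i(f_i^j)-\mathbb V_i(f_i^l)\}.$$

An order $\pi$ uses the contrasts $\psi_{\pi_t}^{\pi_{t+1},\pi_{t+2}}$, with $t$ taken modulo $K$. The statistic $Q_{\mathcal S}$ sums the squares of their studentized estimates. We call $\pi$ *blind* if all $K$ contrasts vanish. The population part of (C6) requires that $\pi$ not be blind for any candidate omitting a target coordinate.

Let $\Pi_i$ be the orthogonal projection onto $\mathcal F$ in $L_2(P_X^i)$.

**Assumption 2.1.** There are functions $m_0$ and $g=(g_1,\dots,g_p)^\top$ and vectors $\beta_j\in\mathbb R^p$ such that $m_j=m_0+\beta_j^\top g$. Each matrix $\Sigma_i=\mathbb E_i[(\Pi_ig)(\Pi_ig)^\top]$ is positive definite.

Neither $m_0$ nor the $g_k$ need belong to $\mathcal F$. We call the family *well specified* if the $g_k$ do. A linear model with $d$ features, an intercept, and nonsingular covariances satisfies the assumption with $p=d+1$.

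**Lemma 2.2.** *Under Assumption 2.1,*

$$\psi_i^{j,l}=\tfrac12(R_{il}-R_{ij}),\qquad R_{ij}=(\beta_j-\beta_i)^\top\Sigma_i(\beta_j-\beta_i). \tag{2}$$

In particular, the two-environment contrast $\psi_i^{i,j}=R_{ij}/2$ is positive whenever $m_i\ne m_j$. Any blindness under Assumption 2.1 is therefore due to the comparison scheme.

A family is *hidden* if its regression functions are not all equal and every order is blind. Every ordered triple of distinct environments occurs in some order. By (2), a family is hidden exactly when

$$R_{ij}=r_i>0\quad\text{for all }j\ne i, \tag{3}$$

for some numbers $r_i$. Indeed, $r_i=0$ would force all the $\beta_j$ to coincide.

## 3 HIDDEN FAMILIES OF ENVIRONMENTS

### 3.1 Population-Level Threshold

Equation (3) says that $\beta_i$ is the center of an ellipsoid through all the other $\beta_j$.

**Theorem 3.1.** *Under Assumption 2.1, a hidden family has $K\le N$. Conversely, for every $p\ge2$ and $3\le K\le N$, there is a hidden family of $K$ linear models $Y=\beta_i^\top X+\xi$ on $\mathbb R^p$. The noise law is common to all environments, and the covariate densities are bounded above and away from zero on a common ball that supports them.*

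For the converse, choose $\beta_1,\dots,\beta_N$ on the unit sphere to maximize the determinant for quadratic interpolation. The $i$th Lagrange polynomial then has the form $1-(x-\beta_i)^\top A_i(x-\beta_i)$. Optimality under moving one node gives $A_i\succeq0$. Optimality under moving two nodes at once gives $A_i\succ0$. We take $\Sigma_i=A_i$.

### 3.2 Sample-Level Consequence

A hidden candidate can remove a causal parent from the estimate $\widehat{\mathcal S}^*$, the intersection of the nonrejected subsets. Take the covariate laws and coefficients of Theorem 3.1, and in environment $i$ let

$$X_0=\beta_i^\top(X_1,\dots,X_p)^\top+\xi,\qquad Y=X_0+\xi',$$

with independent standard normal noises. The parent set is $\mathcal S^*=\{0\}$. Let $n$ be the evaluation sample size.

**Corollary 3.2.** *Suppose the candidate $\mathcal S=\{1,\dots,p\}$ is tested by weighted least squares, with fitting pools of size proportional to $n$. Suppose the weights depend only on the fitting values of $\boldsymbol X_{\mathcal S}$ and lie in a fixed compact subset of $(0,\infty)$. Then $\max_\pi Q_{\mathcal S}=O_p(1)$. For any levels $\alpha_n\to0$ and any choice of order, $\mathbb P(0\in\widehat{\mathcal S}^*)\to0$.*

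### 3.3 Random Orders for $K>N$

Theorem 3.1 supplies a good order but does not identify it. Drawing the order at random, independently of the data, leaves the null calibration unchanged. Write $\bar R_i=(K-1)^{-1}\sum_{j\ne i}R_{ij}$.

**Theorem 3.3.** *Suppose Assumption 2.1 holds, the regression functions are not all equal, and $x=K/(N+1)\ge1$. For a uniformly random order $\pi$,*

$$\mathbb P(\pi\text{ is blind})\le\exp\{-(x-1-\log x)/3\}, \tag{4}$$

$$\mathbb E\sum_{t=1}^K\Big(\psi_{\pi_t}^{\pi_{t+1},\pi_{t+2}}\big/\bar R_{\pi_t}\Big)^2\ge\frac{K-1-N}{2N}. \tag{5}$$

*For every $p\ge2$ and every such $K$, some family satisfying these hypotheses has $\mathbb P(\pi\text{ is blind})\ge(1-4/N)^K$.*

Inequality (5) shows that, well above the threshold, even approximate blindness of all orders is impossible.

**Remark 3.4 (One order for all candidates).** Suppose $Y$ and $d$ features are jointly Gaussian and nondegenerate in each environment, and use affine working classes. Every subset satisfies Assumption 2.1 with $p\le d+1$. For $x\ge6$, the bound (4) is at most $e^{-x/6}$. Let $\eta\in(0,1)$ and suppose

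$$K\ge3(d+2)(d+3)\{d+\log(1/\eta)\}.$$

By a union bound, with probability at least $1-\eta$, a single random order separates every subset whose regression function varies.

### 3.4 Dependence on Overlap

For $p\ge2$, let $K_\epsilon(p)$ be the largest size of a well-specified hidden family of dimension at most $p$ whose density ratios $dP^i_X/dP^j_X$ are all at most $1+\epsilon$.

**Theorem 3.5.** *For every $p\ge2$:*

*(a) $K_0(p)=p+1$.*

*(b) If $0<\epsilon\le1$, then $K_\epsilon(p)\ge\max\{p+1,\ \epsilon p^{3/2}/192\}$.*

*(c) If $0<\epsilon\le p^{-1/3}/100$, then $K_\epsilon(p)\le3(p+1)+54\,\epsilon p^{3/2}$.*

*(d) If $\epsilon\ge16$, then $p(p+1)/2\le K_\epsilon(p)\le p(p+3)/2$.*

Consequently, $K_{\epsilon_p}(p)=O(p)$ if and only if $\epsilon_p=O(p^{-1/2})$. Superlinearly many environments can hide even while all adjustment weights tend uniformly to one.

## 4 EXAMPLES

**Five environments with two covariates.** Let $\beta_1,\dots,\beta_5$ form a regular pentagon on the unit circle, and set $\Sigma_i=I-\frac45\beta_i\beta_i^\top$. For $j\ne i$, the cosine $c=\beta_i^\top\beta_j$ satisfies $4c^2+2c=1$. Hence

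$$R_{ij}=2(1-c)-\tfrac45(1-c)^2=1.$$

Every two-environment contrast has magnitude $1/2$, and every cyclic contrast is zero. By Theorem 3.1, this cannot happen with six environments.

**Quadratically many environments with moderate weights.** Let $\nu$ give $X_1,\dots,X_{p+1}$ independent values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Index the environments by pairs $\{a,b\}$, with regression functions $X_a+X_b$. The coefficient vectors form the classical two-distance set of edge midpoints of a simplex, which has affine dimension $p$.

In environment $\{a,b\}$, draw $X\sim\nu$. Then, with probability $2/3$, overwrite $(X_a,X_b)$ by $\pm(1,-1)$ with a fair sign. The density relative to $\nu$ takes the values $1/3$ and $17/3$, so all ratios are at most 17. In this environment, $\mathbb EX_a^2=\mathbb EX_b^2=5/6$ and $\mathbb EX_aX_b=-2/3$. For distinct $c,c'\notin\{a,b\}$,

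$$\mathbb E(X_c-X_b)^2=\tfrac12+\tfrac56=\tfrac43,\qquad \mathbb E(X_c+X_{c'}-X_a-X_b)^2=1+\tfrac53-\tfrac43=\tfrac43.$$

Thus (3) holds. Together with Theorem 3.1, this proves Theorem 3.5(d).

**Logistic working models.** The finite threshold relies on the excess risk being quadratic in the parameter. It disappears for the logistic likelihood.

**Proposition 4.1.** *Use logistic regression with an intercept as the working class and expected log-likelihood as the score. For every $K\ge3$, there is a hidden family of $K$ distinct, correctly specified logistic models with two covariates, a common intercept, and a common finite covariate support.*

## 5 DISCUSSION AND LIMITATIONS

Hidden families defeat every scheme built from contrasts in which the reference differs from both sources. This suggests a simple change to MAICP: let reference $i$ compare sources $i$ and $i+1$. The contrasts become $R_{i,i+1}/2$, so under Assumption 2.1 they all vanish only if the regression functions agree. The chi-square argument of Anonymous (2027, Appendix F.3) uses the component expansions and the independence of the evaluation samples, and it applies to this scheme unchanged. Our results quantify the cost of omitting the reference's own predictor.

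The results have three limitations. First, they are worst-case statements. Hidden families satisfy exact equalities, although by (2) nearby families have small cyclic contrasts while their pairwise contrasts remain bounded away from zero. Second, squared error detects only changes in the conditional mean. Third, we have not determined the best constant in the exponent of (4), or the order of $K_\epsilon(p)$ for $p^{-1/3}\ll\epsilon<16$.

## REFERENCES

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Model-agnostic invariant causal prediction testing in learned representations. Under review at ICLR, 2027.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette. Fitting an ellipsoid to a quadratic number of random points. *ALEA*, 21, 2024.

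A. Blokhuis. A new upper bound for the cardinality of 2-distance sets in Euclidean space. *Annals of Discrete Mathematics*, 20, 1984.

A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75, 1997.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6, 1977.

A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. *IEEE Transactions on Information Theory*, 64, 2018.

F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

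D. Krueger, E. Caballero, J.-H. Jacobsen, A. Zhang, J. Binas, D. Zhang, R. Le Priol, and A. Courville. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.

T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4, 1983.

H. Nozaki and M. Shinohara. On a generalization of distance sets. *Journal of Combinatorial Theory, Series A*, 117, 2010.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78, 2016.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

I. H. Sloan and R. S. Womersley. Extremal systems of points and numerical integration on the sphere. *Advances in Computational Mathematics*, 21, 2004.

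## APPENDIX

Appendix A states two published results, which are used only for Theorem 3.5. Appendix B contains the proofs.

## A AUXILIARY RESULTS

**Fact A.1 (Calderbank et al., 1997).** If $q=4^r$ with $r\ge1$, then $\mathbb R^q$ has $q/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm q^{-1/2}$.

**Fact A.2 (Cohen et al., 2015, Lemma 1).** For any $Z\in\mathbb R^{K\times d}$ and $\tau>0$, there is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $d/\tau$ of them different from 1, such that the orthogonal projection $H$ onto the column space of $WZ$ has $H_{jj}\le\tau$ for every $j$.

## B TECHNICAL PROOFS

### B.1 Proof of Lemma 2.2

Write $\|\cdot\|_i$ for the norm of $L_2(P_X^i)$. Up to a constant, the adjusted score of source $j$ is $-\|m_j-f\|_i^2$, so $f_i^j=\Pi_im_j$. For $f\in\mathcal F$, Pythagoras' theorem gives

$$\mathbb V_i(f)=\mathbb V_i(\Pi_im_i)-\|f-\Pi_im_i\|_i^2.$$

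Finally, $\|\Pi_i(m_j-m_i)\|_i^2=R_{ij}$. □

### B.2 Proof of Theorem 3.1

**Upper bound.** Under (3), the polynomials

$$L_i(x)=1-(x-\beta_i)^\top\Sigma_i(x-\beta_i)/r_i$$

satisfy $L_i(\beta_j)=\mathbf 1\{i=j\}$. Suppose $c+\sum_ic_iL_i\equiv0$. Evaluation at $\beta_j$ gives $c_j=-c$. The quadratic terms then give $c\sum_i\Sigma_i/r_i=0$, so $c=0$. Thus $1,L_1,\dots,L_K$ are linearly independent, and $K+1\le\binom{p+2}2=N+1$.

The converse rests on the following geometric statement.

**Theorem B.1.** *For $p\ge2$, there are unit vectors $\beta_1,\dots,\beta_N\in\mathbb R^p$ and positive definite matrices $A_i$ with $(\beta_j-\beta_i)^\top A_i(\beta_j-\beta_i)=1$ for all $j\ne i$.*

*Proof.* A polynomial of degree at most two vanishes on the unit sphere only if it is a multiple of $|x|^2-1$. The restrictions of such polynomials to the sphere therefore form a space of dimension $N$. Fix a basis $\phi_1,\dots,\phi_N$. By compactness, we may choose unit vectors $\beta_j$ maximizing $|\det(\phi_k(\beta_j))|$. The maximum is positive because the $\phi_k$ are linearly independent.

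Let $\ell_1,\dots,\ell_N$ be the Lagrange basis, so that $\ell_i(\beta_j)=\mathbf 1\{i=j\}$. Replacing $\beta_i$ by $x$ multiplies the determinant by $\ell_i(x)$. Replacing two nodes multiplies it by the corresponding $2\times2$ determinant. Hence, for unit vectors $x,y$ and $i\ne j$,

$$\ell_i(x)\le1,\qquad \ell_i(x)\ell_j(y)-\ell_j(x)\ell_i(y)\le1. \tag{6}$$

Interpolating the coordinate functions gives

$$x=\sum_j\ell_j(x)\beta_j\qquad(|x|=1). \tag{7}$$

Below, "critical" means critical as a function on the sphere. By (6), $\beta_j$ is critical for $\ell_j$.

*Step 1: semidefiniteness.* This is the standard optimality argument for a quadratic on a sphere (Moré & Sorensen, 1983). Fix $i$. Any polynomial representing $\ell_i$ has gradient parallel to $\beta_i$ at $\beta_i$. Adding a multiple of $|x|^2-1$ makes this gradient zero. Thus $\ell_i$ is represented by

$$L_i(x)=1-(x-\beta_i)^\top A_i(x-\beta_i)$$

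with $A_i$ symmetric. The required equalities follow from $\ell_i(\beta_j)=0$.

If $u^\top\beta_i\ne0$, then $\beta_i+tu$ lies on the sphere for some $t\ne0$, and (6) gives $u^\top A_iu\ge0$. Such vectors $u$ are dense, so $A_i\succeq0$.

For the remaining steps, suppose that $A_iv=0$ for a unit vector $v$.

*Step 2: if $j\ne i$ and $\beta_j$ is critical for $\ell_i$, then $v^\top\beta_j=0$.* The gradient $\nabla L_i(\beta_j)=-2A_i(\beta_j-\beta_i)$ is orthogonal to $v$. It is nonzero, because its inner product with $\beta_j-\beta_i$ is $-2$. Criticality makes it a multiple of $\beta_j$, which proves the claim.

*Step 3: the case $v^\top\beta_i\ne0$.* The reflected point $x=\beta_i-2(v^\top\beta_i)v$ is a unit vector with $\ell_i(x)=1$. For $j\ne i$, (6) shows that

$$y\mapsto\ell_j(y)-\ell_j(x)\ell_i(y)$$

attains its maximum, 1, at $\beta_j$. Since $\beta_j$ is critical for $\ell_j$, either $\ell_j(x)=0$ or $\beta_j$ is critical for $\ell_i$. By Step 2, $\ell_j(x)\,v^\top\beta_j=0$ in both cases. Now (7) gives $v^\top x=v^\top\beta_i$. This contradicts $v^\top x=-v^\top\beta_i\ne0$.

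*Step 4: the case $v^\top\beta_i=0$.* The curve $x(s)=\beta_i\cos s+v\sin s$ lies on the sphere, and

$$\ell_i(x(s))=1-(1-\cos s)^2\,\beta_i^\top A_i\beta_i=1+O(s^4).$$

Put $c_j=\frac{d}{ds}\ell_j(x(s))|_{s=0}$. For $j\ne i$, take any smooth curve $y(t)$ on the sphere with $y(0)=\beta_j$. By (6),

$$F(s,t)=\ell_i(x(s))\,\ell_j(y(t))-\ell_j(x(s))\,\ell_i(y(t))$$

has a maximum at $(0,0)$. Since $F(s,0)=\ell_i(x(s))$, we have $F_{ss}(0,0)=0$. A negative semidefinite $2\times2$ matrix with a zero diagonal entry is diagonal. Therefore

$$0=F_{st}(0,0)=-c_j\,\tfrac{d}{dt}\ell_i(y(t))\big|_{t=0}.$$

The curve $y$ was arbitrary, so either $c_j=0$ or $\beta_j$ is critical for $\ell_i$. By Step 2, $c_j\,v^\top\beta_j=0$ for $j\ne i$. The same holds for $j=i$ in the present case. Differentiating (7) gives $v=\sum_jc_j\beta_j$, whence $|v|^2=0$, a contradiction.

Thus $A_i$ is positive definite. □

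**Realization by environments.** For $M\succ0$, the uniform law on $E(M)=\{x:x^\top M^{-1}x\le p+2\}$ has second-moment matrix $M$. Choose $\lambda$ with $A_i\prec\lambda I$ for all $i$. For small $\eta>0$, the matrices $M_i=(A_i-\eta\lambda I)/(1-\eta)$ satisfy $0\prec M_i\prec\lambda I$. Set

$$P_X^i=(1-\eta)\,\mathrm{Unif}(E(M_i))+\eta\,\mathrm{Unif}(E(\lambda I)).$$

These laws have the stated density bounds and have second moments $A_i$. With $\mathcal F$ the linear functions and $\xi$ independent centered noise, (3) holds. Any $K\ge3$ of these environments form a hidden family. □

### B.3 Proof of Corollary 3.2

In source $j$, we have $Y=\beta_j^\top\boldsymbol X_{\mathcal S}+\xi+\xi'$. Condition on the fitting values of $\boldsymbol X_{\mathcal S}$. The weighted least-squares error is then centered. Its covariance is $O_p(n^{-1})$, because the weights are bounded above and below and $A_j\succ0$. Thus $\widehat\beta_j=\beta_j+O_p(n^{-1/2})$.

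The empirical score on an evaluation half is a quadratic polynomial in the coefficient vector, and its coefficients are $\sqrt n$-consistent sample moments. Each estimated contrast is therefore $\psi_i^{j,l}+O_p(n^{-1/2})=O_p(n^{-1/2})$. Likewise, each empirical score variance converges to $\mathrm{Var}_i\{(Y-\beta_j^\top\boldsymbol X_{\mathcal S})^2\}\in(0,\infty)$.

There are finitely many triples, so $\max_\pi Q_{\mathcal S}=O_p(1)$. The critical value diverges as $\alpha_n\to0$. Hence, with probability tending to one, $\mathcal S$ is not rejected and $\widehat{\mathcal S}^*\subseteq\mathcal S$. □

### B.4 Proof of Theorem 3.3

For any positive numbers $r_i$, each row of the matrix

$$M_{ij}=1-R_{ij}/r_i \tag{8}$$

lists the values of a polynomial of degree at most two at the points $\beta_j$. Thus $M$ has rank at most $N+1$. It also has unit diagonal.

**Proof of (4).** Call a triple $(i,j,l)$ of distinct indices a *tie* if $R_{ij}=R_{il}>0$. In a blind order, every consecutive triple is a tie. Otherwise $R_{\pi_t\pi_{t+1}}=R_{\pi_t\pi_{t+2}}=0$ for some $t$, so three consecutive coefficient vectors agree. Then $R_{\pi_{t+1}\pi_{t+2}}=0$, and the equality propagates around the cycle, contrary to hypothesis.

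We next bound the frequency of ties in an arbitrary set $U$ of $u\ge3$ environments. The argument uses the standard tradeoff between rank and sparsity (see Golovnev et al., 2018). For $i\in U$, choose $r_i>0$ to maximize the size of $C_i=\{j\in U:R_{ij}=r_i\}$. Put $B_i=U\setminus(C_i\cup\{i\})$, and let $b$ be the average of the $|B_i|$.

Order $U$ at random, and let $T$ contain those $i$ that precede every element of $B_i$. If $i,j\in T$ and $j$ precedes $i$, then $j\in C_i$, so $M_{ij}=0$. The submatrix of (8) on $T$ is therefore triangular with unit diagonal, and $|T|\le N+1$. Taking expectations and using convexity,

$$N+1\ge\sum_{i\in U}\frac1{|B_i|+1}\ge\frac u{b+1}.$$

Given $i$ and $j$, at most $(|C_i|-1)_+$ of the $u-2$ choices of $l$ complete a tie. This fraction is at most $|C_i|/(u-1)\le1-|B_i|/u$. A uniform triple from $U$ is consequently a tie with probability at most

$$1-\frac bu\le1-\gamma(u),\qquad \gamma(u)=\Big(\frac1{N+1}-\frac1u\Big)_+.$$

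Reveal $\pi$ three positions at a time. Conditionally on the past, each block is a uniform triple from the remaining environments. Hence the probability of blindness is at most $\exp\{-\sum_u\gamma(u)\}$, where $u$ runs over those of $K,K-3,\dots$ that are at least 3. The function $\gamma$ is nonnegative and nondecreasing, and the intervals $[u-3,u]$ cover $[N+1,K]$. Therefore

$$\sum_u\gamma(u)\ge\frac13\int_{N+1}^K\gamma(z)\,dz=\frac{x-1-\log x}3.$$

**Proof of (5).** We use the trace–rank method (see Alon, 2009). Take $r_i=\bar R_i$ in (8). These numbers are positive because the $\beta_j$ are not all equal. The off-diagonal entries of each row of $M$ now sum to zero, so 1 is an eigenvalue. At most $N$ of the remaining eigenvalues are nonzero, and they sum to $K-1$. Schur's inequality and Cauchy–Schwarz give $\|M\|_F^2\ge1+(K-1)^2/N$. Hence

$$\sum_{i\ne j}M_{ij}^2\ge\frac{(K-1)(K-1-N)}N.$$

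The two successors $(j,l)$ of $i$ form a uniform pair of distinct indices other than $i$. Also, $\psi_i^{j,l}/\bar R_i=(M_{ij}-M_{il})/2$. Using $\sum_{j\ne i}M_{ij}=0$ again,

$$\mathbb E\big(\psi_i^{j,l}/\bar R_i\big)^2=\frac1{2(K-2)}\sum_{j\ne i}M_{ij}^2.$$

Summing over $i$ proves (5).

**Lower bound.** Assign to each of $K$ cyclic positions an independent uniform choice among the $N\ge5$ environment laws of Theorem 3.1. Let $\mathcal G$ be the event that positions at cyclic distance one or two receive different laws. When the positions are filled in turn, each has at most four forbidden choices. Thus $\mathbb P(\mathcal G)\ge(1-4/N)^K$. On $\mathcal G$, all contrasts vanish.

Some multiset of laws has conditional probability of $\mathcal G$ at least $(1-4/N)^K$. This multiset contains different regression functions, since $\mathcal G$ is possible. Given the multiset, the arrangement is uniformly random. It is therefore the required family. □

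### B.5 Proof of Theorem 3.5

Part (d) was proved in Section 4. Throughout, well-specification gives $R_{ij}=\mathbb E_i(m_j-m_i)^2$.

**Part (a).** With a common covariate law, $R$ is a symmetric matrix of squared Euclidean distances. Condition (3) then says that the points are equilateral. The largest such set in dimension $p$ is the regular simplex, with $p+1$ points.

**Part (b).** By (a), we may assume $\epsilon\sqrt p\ge12$. Choose $q=4^r$ with $p/4<q\le p$, and put $k=\lfloor\epsilon\sqrt q/6\rfloor\ge\epsilon\sqrt q/12$. By Fact A.1, we can take $k$ mutually unbiased bases, with vectors $v_l$, and a vector $z$ from one further basis.

Change signs so that $v_l^\top z=q^{-1/2}$ for all $l$. Each of the $k$ bases $B$ then sums to $\sqrt q\,z$. Writing $t_{jl}=v_j^\top v_l$, we obtain

$$\sum_{l\in B}t_{jl}=1\quad\text{for every }j\text{ and }B. \tag{9}$$

Mark half the vectors of each basis. There is one environment for each marked $i$, with regression function $v_i^\top x$ and a linear working class. Their number is $kq/2\ge\epsilon p^{3/2}/192$. Let $B(i)$ be the basis containing $v_i$. Environment $i$ gives the covariate value $v_l$ probability proportional to

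$$w_{il}=\begin{cases}1+2k\,t_{il},&l\notin B(i),\\ 1+4k/q,&l\in B(i)\text{ unmarked},\\ 1,&l\in B(i)\text{ marked}.\end{cases}$$

By (9), the total mass is $kq+2k^2$ for every $i$. Moreover, $|w_{il}-1|\le2k/\sqrt q\le\epsilon/3$. All density ratios are thus at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

It remains to compute $\sum_lw_{il}(t_{jl}-t_{il})^2$ for marked $j\ne i$. The constant part of the weights contributes $k|v_j-v_i|^2=2k(1-t_{ij})$. For a basis $B\ne B(i)$, (9) and $t_{il}^2=1/q$ give

$$\sum_{l\in B}t_{il}(t_{jl}-t_{il})^2=\sum_{l\in B}t_{il}t_{jl}^2-\frac1q=\Big(t_{ij}-\frac1q\Big)\mathbf 1\{j\in B\}.$$

The sum of $(t_{jl}-t_{il})^2$ over unmarked $l\in B(i)$ is $\frac12\mathbf 1\{j\notin B(i)\}$.

If $j\in B(i)$, then $t_{ij}=0$ and the total is $2k$. Otherwise the total is

$$2k(1-t_{ij})+2k(t_{ij}-1/q)+2k/q=2k.$$

Hence (3) holds.

**Part (c).** Take a hidden family as in the definition of $K_\epsilon(p)$, and put $\delta=3\epsilon\le0.03\,p^{-1/3}$.

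*Step 1: normalization.* The ratio bound gives $r_i\le(1+\epsilon)r_j$ for all $i,j$. Define $\mu=P_X^1/r_1$ and write $dP_X^i/r_i=(1+h_i)\,d\mu$. Then $1+h_i$ lies between $(1+\epsilon)^{-2}$ and $(1+\epsilon)^2$, so $|h_i|\le\delta$. With $f_j=m_j-K^{-1}\sum_lm_l$, condition (3) becomes

$$\int(1+h_i)(f_j-f_i)^2\,d\mu=\mathbf 1\{j\ne i\}. \tag{10}$$

The matrix of squared $L_2(\mu)$ distances between the $f_j$ is therefore $\mathbf 1\mathbf 1^\top-I+E$, with $|E_{jl}|\le\delta$. Let $J=I-\mathbf 1\mathbf 1^\top/K$. The Gram matrix of the centered functions $f_j$ is

$$G=\tfrac12J-\tfrac12JEJ,$$

and the entries of the second term are at most $2\delta$ in absolute value. This has two consequences.

- We have $G_{jj}=\frac12(1-1/K)+u_j\le1$, where $|u_j|\le2\delta$.
- Every principal submatrix of order at most $s=\lceil1/\delta\rceil$ has operator norm at most $\frac12+2\delta s\le3$.

*Step 2: large and small coordinates.* A similar splitting is used for ellipsoid fitting by Bandeira et al. (2024). Write $f_j=b_j^\top\varphi$, where $\varphi$ lists an $L_2(\mu)$-orthonormal basis of the span of the $f_j$. Then $\int|\varphi|^2d\mu\le p$, and the $b_j$ have Gram matrix $G$.

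Let $a(x)=(f_j(x)^2)_{j\le K}$. Split $a=a'+a''$, where $a'$ retains the $s$ largest coordinates, or all of them if $K\le s$. Step 1 gives

$$\|a'\|_1\le3|\varphi|^2,\qquad\|a''\|_\infty\le3\delta|\varphi|^2,\qquad\int\|a\|_1d\mu\le K.$$

Using $\|a''\|_2^2\le\|a''\|_\infty\|a\|_1$ and Cauchy–Schwarz,

$$\int\|a'\|_1d\mu\le3p,\qquad\int\|a''\|_2\,d\mu\le\sqrt{3\delta pK}. \tag{11}$$

*Step 3: affine relations with small coefficients.* Apply Fact A.2 to the matrix $Z$ with rows $(1,b_j^\top)$, taking $\tau=2(p+1)/K$. The set $\mathcal I=\{i:W_{ii}=1\}$ has at least $K/2$ elements. Let $C$ consist of the rows of $HW$ indexed by $\mathcal I$. Since $HWZ=WZ$,

$$\sum_jC_{ij}=1,\qquad\sum_jC_{ij}f_j=f_i\qquad(i\in\mathcal I). \tag{12}$$

The operator norm of $C$ is at most 1, its columns have Euclidean norm at most $\sqrt\tau$, and $\sum_{i\in\mathcal I}C_{ii}\le\operatorname{tr}H\le p+1$. By (11),

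$$\int\|Ca\|_1d\mu\le\sqrt K\big(3p\sqrt\tau+\sqrt{3\delta pK}\big)\le6p^{3/2}+K\sqrt{3\delta p}. \tag{13}$$

*Step 4: summation.* By (12), $\sum_jC_{ij}(f_j-f_i)^2=(Ca)_i-a_i$. Integrating against $(1+h_i)\,d\mu$ and using (10) gives

$$1-C_{ii}=(Cu)_i-u_i+\int h_i\{(Ca)_i-a_i\}\,d\mu.$$

Sum over $i\in\mathcal I$. Since $\|Cu\|_1+\|u\|_1\le2\sqrt K\|u\|_2\le4\delta K$, inequality (13) yields

$$\frac K2-(p+1)\le5\delta K+6\delta p^{3/2}+K\sqrt{3\delta^3p}.$$

Finally, $5\delta+\sqrt{3\delta^3p}\le0.15+0.009<1/6$. Thus $K/3\le p+1+18\epsilon p^{3/2}$. □

### B.6 Proof of Proposition 4.1

Let $v_1,\dots,v_K$ form a regular polygon on the unit circle, and choose $c$ with $\cos(2\pi/K)<c<1$. The covariate takes the values $v_l$. For a constant $L>0$ to be chosen, set

$$P^j(Y=1\mid X=v_l)=\operatorname{expit}(La_{jl}),\qquad a_{jl}=v_j^\top v_l-c.$$

Then $a_{jj}=1-c>0$, and $-2<a_{jl}<0$ for $l\ne j$.

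Under any positive reweighting, the likelihood optimizer of source $j$ is its true model. Suppose reference $i$ gives $v_l$ mass proportional to $w_l$. The excess log-loss of source $j$ at that reference is then a fixed multiple of $\sum_lD_{jl}w_l$, where

$$D_{jl}=L^{-1}\,\mathrm{KL}\big\{\mathrm{Ber}(\operatorname{expit}(La_{il}))\,\big\|\,\mathrm{Ber}(\operatorname{expit}(La_{jl}))\big\}.$$

As $L\to\infty$, we have $D_{jl}\to|a_{jl}|\,\mathbf 1\{a_{il}a_{jl}<0\}$.

Set $w_i=1/4$ and consider the linear system

$$\sum_{l\ne i}D_{jl}w_l=1-D_{ji}/4\qquad(j\ne i).$$

Its matrix tends to $(1-c)I$, and its right-hand sides tend to $1-|a_{ji}|/4>1/2$. For large $L$, it therefore has a strictly positive solution. One value of $L$ works for all $K$ references.

Normalizing these solutions defines the covariate laws. At each reference, all other sources have the same excess loss, so every order is blind. □
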